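# A short proof of the stability classification for eco-evolutionary game dynamics on two symmetric communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Betz, Fu, and Masuda classified the equilibria of a replicator model in which two communities interact through edge-dependent environments. Their classification concerns the three-dimensional system obtained when the communities are symmetric, cooperation is dominant in a depleted environment, and defection is dominant in a rich one. We give a short proof of this classification. One identity for the characteristic polynomial gives the eigenvalues at all edge, face, and interior equilibria, and the monotonicity of one function gives the bifurcation thresholds. We also correct one eigenvalue count in the original analysis. Finally, under the payoff inequality required for stability, we show that every trajectory of the three-dimensional system that starts in the interior converges to an equilibrium.

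**keywords**: feedback-evolving games, replicator dynamics, linear stability, transcritical bifurcation, Lyapunov function

## 1 Introduction

In an eco-evolutionary game, the players' actions alter an environment, which in turn alters their payoffs. Weitz et al. [1] introduced a planar model of this feedback and found the payoff inequality that separates a stable interior equilibrium from an attracting heteroclinic cycle. Later studies added mutation [2] or a second population exploiting the same resource [3]. Betz, Fu, and Masuda [4] placed the players in two communities and gave each type of edge its own environment. They have since studied a different model, with binary edge environments on networks [5].

The main analytical result of [4] is a classification of the equilibria and their linear stability when the two communities are symmetric. Its derivation, which is the only one we know of, evaluates the Jacobian separately at each equilibrium in terms of the eight payoffs. It occupies six appendices, and the edge equilibria alone require sixteen cases.

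Here we obtain the classification from two observations. First, the environmental level at which the two actions earn the same payoff is a monotone function of the fraction of cooperators. Second, the equilibrium conditions force the characteristic polynomial to factor in the same way at every equilibrium other than the corners. No result of [4] is used in the proof. The five-dimensional system without symmetry, which [4] explores with computer assistance, is outside our scope.

Several ingredients have precedents. The indifference level is the nullcline of the planar model [1], and Paarporn and Nelson [3] noted its monotonicity in their model. Our payoff notation is that of [2]. The Jacobian is an arrowhead matrix, whose determinant expansion is standard (see [6] for the symmetric case). Testing boundary equilibria by their transversal eigenvalues is also standard [7]. The Lyapunov function in our last theorem is of Volterra type, adapted from those of Goh [8], Hsu [9], and Harrison [10].

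Section 2 presents the model and the identity for the characteristic polynomial. Sections 3 and 4 prove the classification for unequal and equal environmental enhancement ratios, respectively. Section 5 proves global convergence, and Section 6 discusses the results.

## 2 Model

Two infinite communities of equal size consist of cooperators and defectors. Interactions occur at rate $1-\delta$ within a community and at rate $\delta$ between communities, where $0<\delta<1$. An edge with environmental state $n\in[0,1]$ carries the payoff matrix

$$
A(n)=(1-n)\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix}+n\begin{pmatrix}R_1&S_1\\T_1&P_1\end{pmatrix}. \tag{1}
$$

Throughout, as in [4], we assume

$$
a\equiv R_0-T_0>0,\quad b\equiv S_0-P_0>0,\quad c\equiv T_1-R_1>0,\quad d\equiv P_1-S_1>0. \tag{2}
$$

In the symmetric case, the communities have the same fraction of cooperators, $x$, the same internal environmental state, $n_1$, and the same ratio of enhancement to degradation, $\theta_1>0$. The edges between them have state $n_{12}$ and ratio $\theta_{12}>0$. Let the index $i$ range over $\{1,12\}$, and set

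$$
p_1=1-\delta,\qquad p_{12}=\delta,\qquad m=p_1n_1+p_{12}n_{12}.
$$

Because $A$ is affine, each player effectively faces $A(m)$. The dynamics on the cube $[0,1]^3$, which are Eqs. (13)–(15) of [4], read

$$
\dot x=x(1-x)\big\{(1-m)[ax+b(1-x)]-m[cx+d(1-x)]\big\}, \tag{3}
$$

$$
\dot n_i=n_i(1-n_i)[\theta_ix-(1-x)]. \tag{4}
$$

We use the terminology of [4]. A corner, edge, face, or interior equilibrium has exactly three, two, one, or none of its coordinates in $\{0,1\}$, respectively. An equilibrium is *stable* if all eigenvalues of its Jacobian have negative real parts. It is a *saddle* if it has both a positive and a negative eigenvalue.

### 2.1 Indifference level

Define

$$
w(x)=(a+c)x+(b+d)(1-x),\qquad h(x)=\frac{ax+b(1-x)}{w(x)},\qquad x_i=\frac1{1+\theta_i}. \tag{5}
$$

On $[0,1]$, we have $w>0$ and $0<h<1$. Equations (3) and (4) become

$$
\dot x=x(1-x)w(x)[h(x)-m],\qquad \dot n_i=(1+\theta_i)n_i(1-n_i)(x-x_i). \tag{6}
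$$

The quotient rule gives

$$
h'(x)=-\frac{\omega}{w(x)^2},\qquad \omega\equiv bc-ad. \tag{7}
$$

The payoff inequality of [1, 4], namely $(P_0-S_0)(R_1-T_1)>(P_1-S_1)(R_0-T_0)$, is $\omega>0$. It therefore says exactly that $h$ is strictly decreasing. Because $h(x_i)=(a+b\theta_i)/[a+c+(b+d)\theta_i]$, the four thresholds of [4] are

$$
\delta_{c,1}=h(x_1),\quad \delta_{c,2}=h(x_{12}),\quad \delta_{c,3}=1-h(x_1),\quad \delta_{c,4}=1-h(x_{12}). \tag{8}
$$

If an equilibrium has $x\in\{0,1\}$, then $x\ne x_i$ for both $i$, so it is a corner. By Eq. (6), the other equilibria are the points with $0<x<1$ such that

$$
m=h(x)\qquad\text{and, for each } i,\qquad n_i\in\{0,1\}\ \text{ or }\ x=x_i. \tag{9}
$$

### 2.2 Characteristic polynomial

Consider any solution of Eq. (9) with $0<x<1$. We allow $n_i$ to lie outside $[0,1]$, so that we can follow equilibria through bifurcations. Because $h(x)-m=0$, the Jacobian of Eq. (6) is

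$$
J=\begin{pmatrix}-\alpha&-\kappa p_1&-\kappa p_{12}\\ r_1&\mu_1&0\\ r_{12}&0&\mu_{12}\end{pmatrix}, \tag{10}
$$

where $\kappa=x(1-x)w(x)>0$ and

$$
\alpha=-\kappa h'(x),\qquad r_i=(1+\theta_i)n_i(1-n_i),\qquad \mu_i=(1+\theta_i)(1-2n_i)(x-x_i). \tag{11}
$$

Expansion along the first row gives

$$
\det(\lambda I-J)=(\lambda+\alpha)(\lambda-\mu_1)(\lambda-\mu_{12})+\kappa p_1r_1(\lambda-\mu_{12})+\kappa p_{12}r_{12}(\lambda-\mu_1).
$$

Equation (9) implies $r_i\mu_i=0$, and hence $\lambda r_i=(\lambda-\mu_i)r_i$. Multiplying the determinant by $\lambda$, we obtain

$$
\boxed{\ \lambda\det(\lambda I-J)=(\lambda^2+\alpha\lambda+\beta)(\lambda-\mu_1)(\lambda-\mu_{12})\ } \tag{12}
$$

with $\beta=\kappa(p_1r_1+p_{12}r_{12})$.

Thus, the eigenvalues are $\mu_1$, $\mu_{12}$, and the two roots of $Q(\lambda)\equiv\lambda^2+\alpha\lambda+\beta$, with one zero removed from this list. By Eq. (7), $\alpha$ has the sign of $\omega$. Therefore, both roots of $Q$ have negative real parts if and only if $\omega>0$ and $\beta>0$. If $\beta<0$, the roots are real and of opposite signs.

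## 3 Three-dimensional system with $\theta_1\ne\theta_{12}$

**Theorem 1.** *Assume Eq. (2) and $\theta_1\neq\theta_{12}$.*

1. *The eight corners are saddles, there is no interior equilibrium, and every other equilibrium in the cube appears in Table 1.*
2. *An equilibrium in Table 1 is stable if and only if $\omega>0$ and the two conditions in its row hold. Under these conditions, it exists and lies in the cube.*
3. *If $\omega>0$, exactly one equilibrium is stable for each $\delta$, except at two values where transcritical bifurcations occur. These are $\delta_{c,1}$ and $\delta_{c,2}$ if $\theta_1<\theta_{12}$, and $\delta_{c,3}$ and $\delta_{c,4}$ if $\theta_1>\theta_{12}$.*

**Table 1.** Edge and face equilibria. In the rows for $E$ and $E'$, $0<x<1$.

| Name | Type | $(x,n_1,n_{12})$ | Condition on $\theta_i$ | Condition on $\delta$ |
|---|---|---|---|---|
| $F$ | face | $\left(x_1,\frac{\delta_{c,1}-\delta}{1-\delta},1\right)$ | $\theta_1<\theta_{12}$ | $\delta<\delta_{c,1}$ |
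| $E$ | edge | $(x,0,1)$ with $h(x)=\delta$ | $\theta_1<\theta_{12}$ | $\delta_{c,1}<\delta<\delta_{c,2}$ |
| $G$ | face | $\left(x_{12},0,\frac{\delta_{c,2}}{\delta}\right)$ | $\theta_1<\theta_{12}$ | $\delta>\delta_{c,2}$ |
| $F'$ | face | $\left(x_{12},1,\frac{\delta-\delta_{c,4}}{\delta}\right)$ | $\theta_1>\theta_{12}$ | $\delta>\delta_{c,4}$ |
| $E'$ | edge | $(x,1,0)$ with $h(x)=1-\delta$ | $\theta_1>\theta_{12}$ | $\delta_{c,3}<\delta<\delta_{c,4}$ |
| $G'$ | face | $\left(x_1,\frac{\delta_{c,1}}{1-\delta},0\right)$ | $\theta_1>\theta_{12}$ | $\delta<\delta_{c,3}$ |

The system is unchanged by the exchange $(n_1,\theta_1,1-\delta)\leftrightarrow(n_{12},\theta_{12},\delta)$. By Eq. (8), this exchange maps the first three rows of the table to the last three. It therefore suffices to analyze $E$, $F$, and $G$.

### 3.1 Corner equilibria

At a corner, the Jacobian is diagonal with entries $(1-2x)w(x)[h(x)-m]$, $\mu_1$, and $\mu_{12}$. By Eq. (11), $\mu_i$ has the sign of $-(1-2x)(1-2n_i)$.

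If $n_1\neq n_{12}$, then $\mu_1$ and $\mu_{12}$ have opposite signs. If $n_1=n_{12}=m$, then $0<h<1$ shows that the first entry has the sign of $(1-2x)(1-2m)$, which is opposite to that of $\mu_1$. Every corner is therefore a saddle.

### 3.2 Interior equilibria

By Eq. (9), an interior equilibrium would need $x=x_1=x_{12}$. This is impossible when $\theta_1\ne\theta_{12}$.

### 3.3 Edge equilibria

Because $m=h(x)\in(0,1)$, an edge equilibrium has $(n_1,n_{12})=(0,1)$ or $(1,0)$. These give $E$ and $E'$.

At $E$, we have $\beta=0$. By Eq. (12), the eigenvalues are

$$
-\alpha,\qquad \mu_1=(1+\theta_1)(x-x_1),\qquad \mu_{12}=(1+\theta_{12})(x_{12}-x). \tag{13}
$$

All three are negative if and only if $\omega>0$ and $x_{12}<x<x_1$. When $\omega>0$, applying the decreasing function $h$ turns the latter condition into $\delta_{c,1}<\delta<\delta_{c,2}$, and this forces $\theta_1<\theta_{12}$. Conversely, under these conditions, the intermediate value theorem provides $x\in(x_{12},x_1)$ with $h(x)=\delta$.

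For comparison with [4], note that when $\omega\ne0$ the equation $h(x)=\delta$ has at most one solution,

$$
x=\frac{\delta(b+d)-b}{a-b-\delta(a+c-b-d)}.
$$

Whenever this expression lies outside $(0,1)$, the Jacobian at $(x,0,1)$ is still triangular and $\mu_1\mu_{12}<0$, so the point is a saddle.

### 3.4 Face equilibria

On a face, one environmental variable is $0$ or $1$. By Eq. (9), the other one, $n_i$, requires $x=x_i$ and is determined by $m=h(x_i)$. The four choices give $F$, $G$, $F'$, and $G'$.

At $F$, we have $\mu_1=0$, so the eigenvalues are $\mu_{12}$ and the roots of $Q$. At $G$, we have $\mu_{12}=0$, so they are $\mu_1$ and the roots of $Q$. In both cases, the remaining $\mu_i$ has the sign of $x_{12}-x_1$, which is negative if and only if $\theta_1<\theta_{12}$.

For every $\delta$, we have $n_1<1$ at $F$ and $n_{12}>0$ at $G$. Therefore,

$$
\operatorname{sign}\beta=\begin{cases}\operatorname{sign}n_1=\operatorname{sign}(\delta_{c,1}-\delta)&\text{at }F,\\ \operatorname{sign}(1-n_{12})=\operatorname{sign}(\delta-\delta_{c,2})&\text{at }G.\end{cases} \tag{14}
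$$

Hence, the condition on $\delta$ in Table 1 is equivalent both to $\beta>0$ and to the equilibrium lying in its open face. Together with the criterion for $Q$ in Section 2.2, this completes the proof of parts 1 and 2.

### 3.5 Movement of stable equilibria as $\delta$ varies

Let $\omega>0$ and, by the exchange symmetry, $\theta_1<\theta_{12}$. Then $0<\delta_{c,1}<\delta_{c,2}<1$. By part 2, the only stable equilibrium is successively $F$, $E$, and $G$ as $\delta$ increases.

The branch $E$ has $x=h^{-1}(\delta)$, whose derivative is negative, whereas $x$ is constant on $F$ and on $G$. Thus, $E$ crosses $F$ transversally at $\delta_{c,1}$ and crosses $G$ transversally at $\delta_{c,2}$. At each crossing, Eq. (13) gives one zero and two negative eigenvalues.

Along $E$, the critical eigenvalue is $\mu_1$ at the first crossing and $\mu_{12}$ at the second. Along the face branch, it is the root $-\beta/\alpha+O(\beta^2)$ of $Q$. By Eqs. (13) and (14), the critical eigenvalues of the two branches pass through zero in opposite directions. The branches therefore exchange stability in a transcritical bifurcation, which proves Theorem 1. $\square$

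Because $\beta\to0$ at each crossing while $\alpha$ stays positive, the eigenvalues of the stable face equilibrium are real near the bifurcation, as observed in [4].

## 4 Three-dimensional system with $\theta_1=\theta_{12}$

Now $x_1=x_{12}$, $\delta_{c,1}=\delta_{c,2}$, and $\delta_{c,3}=\delta_{c,4}$. Let $L$ be the line

$$
x=x_1,\qquad (1-\delta)n_1+\delta n_{12}=\delta_{c,1}. \tag{15}
$$

For every $\delta$, it passes through the interior point $(x_1,\delta_{c,1},\delta_{c,1})$.

**Theorem 2.** *Assume Eq. (2) and $\theta_1=\theta_{12}$.*

1. *The eight corners are saddles.*
2. *The interior and face equilibria are exactly the interior and face points of $L$. The latter are those of $F$, $G$, $F'$, and $G'$ whose condition on $\delta$ in Table 1 holds. Each of these equilibria has a zero eigenvalue along $L$. Its other two eigenvalues have negative real parts if and only if $\omega>0$.*
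3. *The edge equilibria are $E$ and $E'$, when they exist. The equilibrium $E$ is marginally stable, in the sense of having one negative and two zero eigenvalues, if and only if $\omega>0$ and $\delta=\delta_{c,1}$. It is a saddle if $\delta\neq\delta_{c,1}$. The same holds for $E'$ with $\delta_{c,3}$.*
4. *If $\omega>0$, then $E$, $F$, and $G$ collide at $\delta=\delta_{c,1}$, where $F$ and $G$ exchange their stability transverse to $L$. The same holds for $E'$, $F'$, and $G'$ at $\delta_{c,3}$.*

### 4.1 Corner equilibria

The argument in Section 3.1 did not use $\theta_1\ne\theta_{12}$, so it proves part 1.

### 4.2 Interior and face equilibria

By Eq. (9), every point of $L$ is an equilibrium, and every interior or face equilibrium lies on $L$. Equation (14) determines which faces $L$ meets.

On $L$, we have $\mu_1=\mu_{12}=0$, so Eq. (12) gives $\det(\lambda I-J)=\lambda Q(\lambda)$. The direction of $L$ is in the kernel of $J$ because $L$ consists of equilibria. At an interior or face point, both $r_i$ are nonnegative and at least one is positive, so $\beta>0$. This proves part 2.

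### 4.3 Edge equilibria

The edge equilibria are found as in Section 3.3. Equation (13) now gives the eigenvalues $-\alpha$ and $\pm(1+\theta_1)(x-x_1)$ at $E$.

If $\delta\neq\delta_{c,1}$, then $x\ne x_1$, and $E$ is a saddle. If $\delta=\delta_{c,1}$ and $\omega\ne0$, then $x=x_1$, and the eigenvalues are $-\alpha$, $0$, and $0$. If $\omega=0$, the eigenvalues are $0$ and a pair summing to zero, so $E$ is not marginally stable. This proves part 3.

### 4.4 Movement of equilibria as $\delta$ varies

Let $\omega>0$. At $\delta=\delta_{c,1}$, each of $E$, $F$, and $G$ equals $(x_1,0,1)$. By Eq. (14), $\beta$ changes from positive to negative at $F$, and from negative to positive at $G$, as $\delta$ increases through this value. Transverse to $L$, therefore, $F$ changes from stable to a saddle and $G$ does the reverse. The exchange symmetry gives the statement for $\delta_{c,3}$ and completes the proof of Theorem 2. $\square$

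## 5 Global convergence

The classification by eigenvalues is now complete. The form of Eq. (6) also yields a global result, which includes the statement in [4] that $L$ attracts nearby trajectories.

**Theorem 3.** *Assume Eq. (2) and $\omega>0$. Every trajectory of Eqs. (3) and (4) that starts in $(0,1)^3$ converges. If $\theta_1\ne\theta_{12}$, the limit is the stable equilibrium of Theorem 1 or, at a bifurcation value of $\delta$, the point where the two branches cross. If $\theta_1=\theta_{12}$, the limit is an interior point of $L$.*

*Proof.* Let $z^*=(x^*,n_1^*,n_{12}^*)$ be the asserted limit if $\theta_1\neq\theta_{12}$, and any interior point of $L$ otherwise. In each case, $\mu_1,\mu_{12}\le0$ at $z^*$. By Eqs. (9) and (11), this means that $n_i^*=0$ if $x^*<x_i$ and $n_i^*=1$ if $x^*>x_i$. Hence,

$$
(n_i-n_i^*)(x^*-x_i)\le0\qquad\text{for all } n_i\in[0,1]. \tag{16}
$$

On the set $D$ given by $0<x<1$ and $n_i\in(0,1)\cup\{n_i^*\}$, define

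$$
V=\int_{x^*}^{x}\frac{s-x^*}{s(1-s)w(s)}\,ds+\sum_i\frac{p_i}{1+\theta_i}\int_{n_i^*}^{n_i}\frac{s-n_i^*}{s(1-s)}\,ds .
$$

If $n_i^*$ is $0$ or $1$, the singularity of the corresponding integrand at $n_i^*$ is removable. Thus, $V$ is smooth and nonnegative on $D$ and vanishes only at $z^*$. Each integral diverges at any endpoint of $[0,1]$ excluded from its domain, so the sublevel sets of $V$ are compact.

Using Eq. (6) and $\sum_ip_i(n_i-n_i^*)=m-h(x^*)$, we obtain

$$
\begin{aligned}
\dot V&=(x-x^*)[h(x)-m]+\sum_ip_i(n_i-n_i^*)(x-x_i)\\
&=(x-x^*)[h(x)-h(x^*)]+\sum_ip_i(n_i-n_i^*)(x^*-x_i).
\end{aligned} \tag{17}
$$

Every term in the last line is nonpositive, by Eqs. (7) and (16).

LaSalle's invariance principle [11] states that, if a trajectory stays in a compact set on which $\dot V\le0$, then its limit set $\Omega$ is nonempty, invariant, and contained in $\{\dot V=0\}$. On $\Omega$, Eq. (17) gives $x=x^*$, and also $n_i=n_i^*$ whenever $x_i\ne x^*$. Invariance then gives $\dot x=0$, so that $m=h(x^*)$.

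If $\theta_1\neq\theta_{12}$, at least one $x_i$ differs from $x^*$. This fixes one environmental variable on $\Omega$, and $m=h(x^*)$ fixes the other. Therefore, $\Omega=\{z^*\}$.

If $\theta_1=\theta_{12}$, then $\Omega\subset L\cap(0,1)^3$. Choose $z^*$ anew as a point of $\Omega$. The corresponding $V$ is nonincreasing along the trajectory and tends to zero along a sequence of times. Hence $V\to0$, and the trajectory converges to $z^*$. $\square$

## 6 Discussion

We derived the equilibria, stability conditions, and bifurcations of the symmetric model of [4] from Eqs. (7) and (12). The derivation also explains the three conditions in Theorem 1. The payoff inequality makes the indifference level decreasing. The order of $\theta_1$ and $\theta_{12}$ selects one of two triples of equilibria. The position of $\delta$ relative to the thresholds, which come from the values of $h$ at $x_1$ and $x_{12}$, selects one member of that triple.

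As a check, the numerical example of [4] has $(a,b,c,d)=(2,1,5,2)$. For $\theta_1=8$, $\theta_{12}=5$, and $\delta=3/5$, our formulas give $G'=(1/9,25/31,0)$, $\mu_{12}=-1/3$, and $Q(\lambda)=\lambda^2+\frac{8}{279}\lambda+\frac{160}{837}$. The roots of $Q$ are approximately $-0.014\pm0.437\sqrt{-1}$, in agreement with [4].

Two statements in [4] need qualification. First, Section 4.3 of that paper assigns two positive eigenvalues and one negative eigenvalue to $E$ when $\theta_1=\theta_{12}$ and $\delta\ne\delta_{c,1}$. By Eq. (13), this count holds for $\omega<0$, whereas two eigenvalues are negative for $\omega>0$. For example, the payoffs above with $\theta_1=\theta_{12}=5$ and $\delta=3/10$ give $E=(1/2,0,1)$ with eigenvalues $-1/20$, $2$, and $-2$. The conclusion that $E$ is a saddle is unaffected.

Second, [4] calls an edge equilibrium unstable whenever one of its strict inequalities fails. At the bifurcation values, this should be read as the failure of the eigenvalue criterion. For $\omega>0$ and $\theta_1\ne\theta_{12}$, Theorem 3 shows that the crossing point still attracts the whole open cube.

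Theorem 3 also excludes limit cycles in the open cube when $\omega>0$, which [4] had judged unlikely. All our results concern the symmetric system, and they do not address perturbations that make the two communities differ. The multistability and oscillations reported in [4] for the five-dimensional system indicate that a different argument is needed there.
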